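\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,cite,geometry}

\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{prop}{\textbf{Proposition}}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\TT}{{\mathrm{T}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}

\title{\bf\Large On the Finite Sample Error of the RNA Velocity Random Walk: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Wang, Yang and Zhou [CSIAM Trans. Appl. Math. 5 (2024), 182--220] showed that the generator of the velocity-induced random walk on $n$ cells in $\RR^d$, with bandwidth $\epsilon$, has sampling error $O(n^{-1/2}\epsilon^{-d/4})$. This theorem is the basis of their rule for choosing the bandwidth. We obtain three results. (1) We prove the theorem, together with its exponential tail bound, from one pointwise inequality and Markov's inequality. The proof uses no kernel expansion, no integral of the squared kernel, and no separate estimate of the random denominator. (2) For the Gaussian kernel in dimension $d\ge2$, we extend the bound to all sample sizes and error levels. (3) We show that the order is exact wherever the test function has nonzero gradient.
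\end{abstract}

\section{Introduction}

RNA velocity \cite{LaManno,Bergen} uses spliced and unspliced counts to assign a direction of change to each cell in a single-cell snapshot. Much of the downstream analysis runs on a random walk among the cells whose jumps favor this direction \cite{Bergen,Lange}. The continuum limit of the walk was derived in \cite{LSWZ}. For finitely many cells, Li, Wang, Yang and Zhou \cite[Theorem 3]{LWYZ} bounded the sampling error of its generator and deduced the bandwidth rule $\epsilon=n^{-2/(d+2)}$. We take this finite sample theorem as the main theorem of \cite{LWYZ}. Numbered references to that paper follow its arXiv version of June 2023.

The generator is a ratio of two random sums, and we know of two ways to treat such a ratio. The first is due to Singer \cite{Singer} and is the one followed in \cite{LWYZ}. One clears the denominator and computes the variance of the resulting sum. In \cite{LWYZ} this takes asymptotic expansions of five kernel integrals, whose contributions to the variance cancel in the two leading orders. The second way is to control the numerator and the denominator separately, as Hein, Audibert and von Luxburg \cite{HAL} do for graph Laplacians and Lipschitz functions. Calder and Garc\'ia Trillos \cite{CGT} give a streamlined version of the concentration step for compactly supported kernels. This is the shortest route we know in the literature. For a normalized operator it needs two second moment estimates, two applications of Bernstein's inequality, and a recombination on the event that the denominator is not too small. Recent work gives explicit prefactors for diffusion maps \cite{SEC} and rates for asymmetric kernels \cite{DBK}. In importance sampling, the ratio bound of \cite[Theorem 8]{BRSNIS} also separates numerator from denominator. It is inversely proportional to the mean weight, whereas the present problem calls for the square root of that weight.

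We take the clearing of the denominator from \cite{Singer} and the use of Lipschitz increments from \cite{HAL}. What shortens the proof is that the square of each summand is bounded \emph{pointwise} by a constant times its kernel weight. The mean of the summand is a negative multiple of the mean weight, so the same quantity controls both moments and no variance has to be computed. Our results are the following.

\begin{itemize}
\item \textbf{Finite Sample Estimate.} Theorem \ref{thm:main} gives the estimate of \cite{LWYZ} and its exponential tail, under weaker smoothness assumptions and in a wider range of parameters. The proof is self-contained.
\item \textbf{Range of Validity.} For the Gaussian kernel, Proposition \ref{prop:all} needs no relation between $n$ and $\epsilon$. An example shows that a general kernel does need one.
\item \textbf{Sharpness.} Proposition \ref{prop:clt} gives the limit law of the error, and hence a matching lower bound.
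\end{itemize}

Section 2 contains the theorem and its entire proof. Section 3 presents the two supplements, which are proved in Appendices A and B and are not used in Section 2. Section 4 concludes. Appendix C records short standard proofs of the other three theorems of \cite{LWYZ}.

\section{Finite sample approximation of the generator}

\subsection{Problem setup}

Let $s,s_1,\dots,s_n$ be independent points of $\RR^d$ with density $q$. Fix a point $x$ with velocity $v(x)\neq0$. For $0<\epsilon\le1$, the Gaussian-cosine kernel is
$$
k_\epsilon(x,y)=h\Big(\frac{\|y-x\|^2}{\epsilon}\Big)\,g\big(\cos\langle y-x,v(x)\rangle\big),
$$
where $\langle\cdot,\cdot\rangle$ denotes the angle between two vectors. The function $g$ is positive and non-decreasing on $[-1,1]$. The function $h$ is positive and continuous on $[0,\infty)$, and $h(u)\le Ce^{-au}$ for some $a>0$. The discrete generator and its infinite sample counterpart are
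$$
\mathcal L_{\epsilon,n}f(x)=\frac1{\sqrt\epsilon}\bigg(\frac{\sum_jk_\epsilon(x,s_j)f(s_j)}{\sum_jk_\epsilon(x,s_j)}-f(x)\bigg),\qquad
\mathcal L_{\epsilon}f(x)=\frac1{\sqrt\epsilon}\bigg(\frac{\EE[k_\epsilon(x,s)f(s)]}{\EE[k_\epsilon(x,s)]}-f(x)\bigg).
$$
Neither changes when $h$ is multiplied by a constant, so we assume $k_\epsilon\le1$. We write
$$
\Delta=\mathcal L_{\epsilon,n}f(x)-\mathcal L_\epsilon f(x),\qquad p(n,\alpha)=\PP(|\Delta|>\alpha),\qquad N=n\epsilon^{d/2}.
$$
Up to a constant, $N$ is the expected number of cells within distance $\sqrt\epsilon$ of $x$. Positive constants $c,C$ may change from line to line. They may depend on $d,g,h,q,x,f$, but never on $n,\epsilon,\alpha$.

We assume that $q$ is continuous and positive at $x$. This is implicit in \cite{LWYZ}, where $q$ is Taylor expanded at $x$ and $q(x)$ appears in a denominator. It implies
\begin{equation}\label{eq:mass}
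\PP(\|s-x\|\le r)\le Cr^d\quad(r>0),\qquad \PP(\|s-x\|\le r)\ge cr^d\quad(0<r\le1).
\end{equation}
Indeed, both bounds hold for small $r$ by continuity. They extend to the stated ranges because the probability is non-decreasing in $r$ and at most $1$.

\subsection{Estimation of the sampling error}

\begin{thm}[Finite sample approximation]\label{thm:main}
Let $f$ be Lipschitz, for instance $f\in C_0^\infty(\RR^d)$. There is $c>0$ such that, for all $n\ge1$, $0<\epsilon\le1$ and $\alpha>0$,
\begin{equation}\label{eq:main}
p(n,\alpha)\le2\exp\Big(-c\,n\epsilon^{d/2}\frac{\alpha^2}{(1+\alpha)^2}\Big).
\end{equation}
Consequently $\Delta=O\big(1/(\sqrt n\,\epsilon^{d/4})\big)$ in the following sense. Given $\delta\in(0,1)$, put $K=2\sqrt{\ln(2/\delta)/c}$. If $N\ge K^2$, then $p(n,\alpha)\ge\delta$ is possible only when $\alpha\le K/(\sqrt n\,\epsilon^{d/4})$.
\end{thm}

In particular, $p(n,\alpha)$ and $1-p(n,\alpha)$ can both be of order one only when $\alpha=O(1/(\sqrt n\,\epsilon^{d/4}))$. This is the statement of \cite[Theorem 3]{LWYZ}. The proof given there works in the regime $\alpha\lesssim\sqrt\epsilon$, which at the critical error level means $N\gtrsim1/\epsilon$, and it ends with the bound $p(n,\alpha)\le2e^{-cN\alpha^2}$. Inequality \eqref{eq:main} gives that bound on every bounded range of $\alpha$.

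We first prove an inequality for weighted averages.

\begin{lem}\label{lem:avg}
Let $(W_j,F_j)$, $j=1,\dots,n$, be independent copies of a pair $(W,F)$ with $0<W\le1$ and $WF$ integrable. Put $m=\EE W$ and $\mu=\EE[WF]/m$, and suppose that $\sqrt W\,|F-\mu|\le b$. Then, for every $\alpha>0$,
$$
\PP\bigg(\Big|\frac{\sum_jW_jF_j}{\sum_jW_j}-\mu\Big|>\alpha\bigg)\le2\exp\Big(-\frac{nm\alpha^2}{4(b+\alpha)^2}\Big).
$$
\end{lem}

\begin{proof}
Put $X=W(F-\mu-\alpha)$ and $B=b+\alpha$. The weighted average exceeds $\mu+\alpha$ exactly when $\sum_jX_j>0$, and
\begin{equation}\label{eq:key}
\EE X=-\alpha m,\qquad X^2\le B^2W.
\end{equation}
Take $t=\alpha/(2B^2)$, so that $|tX|\le tB\le1/2$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$
\EE e^{tX}\le1-t\alpha m+t^2B^2m=1-\frac{m\alpha^2}{4B^2}.
$$
Markov's inequality gives $\PP(\sum_jX_j>0)\le(\EE e^{tX})^n\le e^{-nm\alpha^2/(4B^2)}$. Replacing $F$ by $-F$ gives the other tail.
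\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set
$$
W=k_\epsilon(x,s),\qquad F=\frac{f(s)-f(x)}{\sqrt\epsilon},\qquad Z=\frac{\|s-x\|}{\sqrt\epsilon}.
$$
The weighted average in Lemma \ref{lem:avg} is then $\mathcal L_{\epsilon,n}f(x)$, and $\mu=\mathcal L_\epsilon f(x)$. Since $|F|\le CZ$ and $W\le Ce^{-aZ^2}$, we have $W|F|\le\sqrt W|F|\le Ce^{-Z}$. Also $W\ge c$ when $Z\le1$. By \eqref{eq:mass},
\begin{equation}\label{eq:two}
m\ge c\,\PP(Z\le1)\ge c\,\epsilon^{d/2},\qquad
\EE e^{-Z}=\int_0^\infty e^{-u}\,\PP(Z\le u)\dd u\le C\epsilon^{d/2}.
\end{equation}
Hence $|\mu|\le C\,\EE e^{-Z}/m\le C$, and so $\sqrt W|F-\mu|\le C$. Lemma \ref{lem:avg} with $b=C$ and $nm\ge cN$ gives \eqref{eq:main}.

If $p(n,\alpha)\ge\delta$ and $N\ge K^2$, then \eqref{eq:main} yields $\alpha/(1+\alpha)\le K/(2\sqrt N)\le1/2$. Thus $\alpha\le1$, and therefore $\alpha\le K/\sqrt N$.
\end{proof}

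\begin{remark}
The exponential moment step in Lemma \ref{lem:avg} is the usual one behind Bernstein's inequality \cite{BLM}, and it is needed only for the exponential tail. For the order of the error, \eqref{eq:key} and Chebyshev's inequality already give $p(n,\alpha)\le2(b+\alpha)^2/(nm\alpha^2)$.
\end{remark}

\subsection{Consequences for the bandwidth}

For smooth $f$ and $q$, the bias of $\mathcal L_\epsilon f(x)$ relative to its continuum limit is $O(\sqrt\epsilon)$ \cite[Section 4.1]{LWYZ}. That is a separate, deterministic statement, which we have not used. Balancing it against $N^{-1/2}$ recovers the rule $\epsilon=n^{-2/(d+2)}$ and the total error $O(n^{-1/(d+2)})$. For this choice $N=n^{2/(d+2)}\to\infty$, so Theorem \ref{thm:main} applies.

The law of $s$ entered the proof only through \eqref{eq:mass}. If \eqref{eq:mass} holds with another exponent $D$, the same proof gives the sampling error $O(n^{-1/2}\epsilon^{-D/4})$. This covers cells with a positive continuous density on a compact $D$-dimensional submanifold through $x$, whatever the number of genes.

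\section{Range and sharpness of the estimate}

\subsection{Arbitrary sample sizes}

Small values of $N$ do occur in practice. In the experiment of \cite[Section 4.3]{LWYZ}, $N$ ranges from about $0.18$ to about $47$. For the kernel $h(u)=e^{-u}$ used there, the condition $N\ge K^2$ can be dropped.

\begin{prop}\label{prop:all}
Let $d\ge2$ and let $f$ be bounded and Lipschitz. Suppose also that $h(u)\ge ce^{-a'u}$ for some $a'>0$. Then $p(n,\alpha)\le2e^{-cN\alpha^2}$ for all $n\ge1$, $0<\epsilon\le1$ and $\alpha>0$. In particular, $\EE\Delta^2\le C/N$.
\end{prop}

The proof, given in Appendix \ref{app:all}, uses the same variable $X$ with a larger $t$.

For general $h$, some condition on $N$ is necessary, here as well as in \cite{LWYZ}. Take $d\ge2$, $x=0$ and $g\equiv1$. Let $q$ be uniform on the unit ball, and let $f\in C_0^\infty$ equal $\|y\|^2$ on that ball. Choose integers $R_i\ge2$ with $R_{i+1}^{1/(2d)}>R_i+1$. Choose a smooth $h$ with $0<h(u)\le e^{-u}$ such that $r\mapsto h(r^2)$ is constant on each interval $[R_i^{1/(2d)},R_i]$. Put $\epsilon=R_i^{-2}$ and $n=R_i^{d-1}$, so that $N=1/R_i$. By the union bound, with probability at least $1-R_i^{-1/2}$ every $\|s_j\|/\sqrt\epsilon$ lies in the $i$th interval. All the weights are then equal, and
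$$
\Delta=\frac{R_i}{n}\sum_j\|s_j\|^2-\mu .
$$
Since $\mu$ is bounded, the law of large numbers gives $\Delta/R_i\to d/(d+2)$ in probability. Hence $\sqrt N\Delta\to\infty$ in probability.

\subsection{The limit law of the error}

Theorem \ref{thm:main}, like the proof in \cite{LWYZ}, bounds the error from above. The next result shows that its order cannot be improved. Limit theorems of this kind for unnormalized graph Laplacians can be found in \cite{GK,ART}. Write $\kappa(z)=h(\|z\|^2)\,g(\cos\langle z,v(x)\rangle)$.

\begin{prop}\label{prop:clt}
Let $f$ be Lipschitz, and differentiable at $x$ with $\nabla f(x)\ne0$. Define
$$
\mu_0=\frac{\int\kappa(z)\,z\cdot\nabla f(x)\dd z}{\int\kappa(z)\dd z},\qquad
\sigma^2=\frac{\int\kappa(z)^2\big(z\cdot\nabla f(x)-\mu_0\big)^2\dd z}{q(x)\big(\int\kappa(z)\dd z\big)^2}>0 .
$$
If $\epsilon\to0$ and $N\to\infty$, then $\sqrt N\Delta$ converges in distribution to $\mathcal N(0,\sigma^2)$.
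\end{prop}

The proof is in Appendix \ref{app:clt}. With $\Phi$ the standard normal distribution function, it follows that $p(n,\tau/\sqrt N)\to2(1-\Phi(\tau/\sigma))$ for each $\tau>0$. In this limit, therefore, $p(n,\alpha)$ stays away from both $0$ and $1$ if and only if $\alpha\sqrt N$ stays away from both $0$ and $\infty$.

\section{Discussion and conclusion}

The sampling error of the velocity-induced random walk is governed by two facts. The mean kernel weight is at least of order $\epsilon^{d/2}$, and the centered, rescaled increment of $f$ is bounded once it is multiplied by the square root of that weight. Subtracting $f(x)$ at the start replaces the cancellation in the variance formula of \cite{LWYZ}, and \eqref{eq:key} replaces the expansion of the squared kernel.

The velocity factor entered Theorem \ref{thm:main} only through its positive upper and lower bounds. The theorem therefore holds for any other velocity kernel with such bounds. As in \cite{LWYZ}, we have treated the velocity as known. Velocities inferred from the same cells make the weights dependent, and that case needs a further argument.

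\appendix

\section{Proof of Proposition \ref{prop:all}}\label{app:all}

We keep the notation of Section 2. Let $M=\sup|f|$ and let $L>0$ be a Lipschitz constant of $f$. Always $|\Delta|\le2M/\sqrt\epsilon$, and Theorem \ref{thm:main} covers every bounded range of $\alpha$. So we may assume $\alpha_0\le\alpha\le2M/\sqrt\epsilon$, where $\alpha_0\ge2+2\sup_\epsilon|\mu|$ is a constant to be chosen. Then
$$
X=W(F-\mu-\alpha)\le W\big(LZ-\tfrac{\alpha}{2}-1\big).
$$
Fix $\eta>0$ with $2L\eta\le1$, $2M\eta\le1$ and $8L^2a'\eta^2\le a$, and put $t=e^{a'\eta^2\alpha^2}$.

If $Z\le\eta\alpha$, then $tX\le-tW\le-c$, because $W\ge ce^{-a'Z^2}$. If $X>0$, then $Z>\alpha/(2L)$. In that case $t\le e^{aZ^2/2}$, and so $tX\le CZe^{-aZ^2/2}\le Ce^{-Z}$. In all cases, therefore,
$$
e^{tX}-1\le Ce^{-Z}-c\,\mathbf 1_{\{Z\le\eta\alpha\}} .
$$
Since $\eta\alpha\sqrt\epsilon\le1$, the bounds \eqref{eq:mass} and \eqref{eq:two} give $\EE e^{tX}\le1+\epsilon^{d/2}(C-c\alpha^d)$, with constants independent of $\alpha_0$. As $d\ge2$, a large enough $\alpha_0$ makes this at most $1-c\,\epsilon^{d/2}\alpha^2$. Hence $\PP(\Delta>\alpha)\le(\EE e^{tX})^n\le e^{-cN\alpha^2}$, and $-f$ gives the other tail. Finally, $\EE\Delta^2=\int_0^\infty2\alpha\,p(n,\alpha)\dd\alpha\le C/N$. \qed

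\section{Proof of Proposition \ref{prop:clt}}\label{app:clt}

For $i\in\{1,2\}$ and $l\in\{0,1,2\}$ we have
$$
\epsilon^{-d/2}\,\EE[W^iF^l]\longrightarrow q(x)\int\kappa(z)^i\big(z\cdot\nabla f(x)\big)^l\dd z .
$$
To see this, fix a ball of radius $r_0$ about $x$ on which $q$ is bounded. Inside the ball, substitute $y=x+\sqrt\epsilon z$ and use dominated convergence. Outside it, $W^i|F|^l\le Ce^{-Z}\le Ce^{-r_0/\sqrt\epsilon}=o(\epsilon^{d/2})$. In particular, $\mu\to\mu_0$ and $\epsilon^{-d/2}m\to m_*:=q(x)\int\kappa$.

Fix $\tau\in\RR$. Put $\alpha=\tau/\sqrt N$, $X_j=W_j(F_j-\mu-\alpha)$ and $S=N^{-1/2}\sum_jX_j$. Then $\sqrt N\Delta\le\tau$ exactly when $S\le0$, and
$$
\EE S=-\tau\epsilon^{-d/2}m\to-\tau m_*,\qquad
\operatorname{Var}S=\epsilon^{-d/2}\big(\EE X_1^2-\alpha^2m^2\big)\to\sigma^2m_*^2 .
$$
The summands of $S$ are independent and bounded by $C(1+|\alpha|)/\sqrt N\to0$. By Lindeberg's theorem \cite[Theorem 27.2]{Billingsley}, a row sum of independent variables whose uniform bound tends to zero, and whose total mean and variance converge, tends in distribution to the normal law with the limiting mean and variance. Hence $\PP(S\le0)\to\Phi(\tau/\sigma)$. \qed

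\section{The other theorems of \cite{LWYZ}}

The arguments in this appendix are standard, and we claim no novelty for them. Let $T$ be a non-negative $n\times d$ matrix with nonzero columns such that $T^\TT T$ is irreducible. We use the Perron--Frobenius theorem \cite{HJ}: the largest eigenvalue of a non-negative irreducible symmetric matrix is simple and has a positive eigenvector.

\emph{Time rescaling with multiplicative noise} \cite[Theorem 1]{LWYZ}. Let $\Gamma$ be the positive diagonal matrix for which $U=T\Gamma$ has unit columns. Let $\lambda_1$ be the largest eigenvalue of $U^\TT U$, and $v_1$ its positive unit eigenvector. For $\|t\|=1$ and $x=\Gamma y$,
$$
\|T\operatorname{diag}(x)-t\mathbf 1^\TT\|_F^2=d-\|U^\TT t\|^2+\|y-U^\TT t\|^2 .
$$
So the unique minimizer with $t\succeq0$ and $x\succ0$ is $t^*=Uv_1/\|Uv_1\|$, $x^*=\lambda_1^{1/2}\Gamma v_1$. The factor $d\lambda_1^{-1/2}$ printed in the arXiv version of \cite{LWYZ} should thus read $\lambda_1^{1/2}$. This affects neither $t^*$ nor the direction of $x^*$.

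\emph{Time rescaling with additive noise} \cite[Theorem 2]{LWYZ}. For $\|\beta\|=1$,
$$
\|T-t\beta^\TT\|_F^2=\|T\|_F^2-\|T\beta\|^2+\|t-T\beta\|^2 .
$$
So the unique minimizer with $\beta\succ0$ and $t\succeq0$ is the positive unit eigenvector $\beta^*$ for the largest eigenvalue of $T^\TT T$, together with $t^*=T\beta^*$.

\emph{Hitting time iteration} \cite[Theorem 4]{LWYZ}. Let $P$ be an irreducible stochastic matrix, and let $Q$ be its restriction to the complement of a nonempty set $A$. Suppose that $uQ=\lambda u$ with $u\neq0$ and $|\lambda|\ge1$. Let $\nu$ be the row vector $(|u_i|)_i$, extended by zero on $A$. Then $\nu\le\nu P$ entrywise, and both sides have the same sum, so $\nu=\nu P$. Irreducibility makes $\nu$ positive everywhere, which contradicts $\nu=0$ on $A$. Hence $\rho(Q)<1$.

\end{document}
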